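# A Converse Brezis-Ekeland Principle and the Complexity of Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

The Brezis-Ekeland functional bounds from above the error of any approximation of a convex gradient flow. We prove a converse for unforced, finite-energy flows of convex functionals that are bounded below on an infinite-dimensional Hilbert space. The uncertainty left by finitely many evaluations of the functional is characterized, up to a factor 4, by a Brezis-Ekeland functional with a discretized conjugate. If the Bregman distance satisfies a quasi-triangle inequality, as for the heat, $p$-Laplace, and porous medium equations, we deduce that an adaptive backward Euler method is instance optimal, up to an additive logarithm, among all deterministic resolvent-based algorithms that are reliable on the whole convex class. Without this inequality, we identify the asymptotic cost of the method, up to universal constants, in terms of the affine length of the energy curve.

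Keywords: Gradient flow, Brezis-Ekeland principle, Euler method, adaptivity, instance optimality

2020 Mathematics Subject Classification: 47J35, 65J08, 65M50, 65Y20

## 1. Introduction

Let $H$ be an infinite-dimensional real Hilbert space, and fix $u_0\in H$ and $T>0$. We denote by $\mathcal C$ the class of convex, lower semicontinuous functionals $\phi:H\to(-\infty,\infty]$ that are bounded below and finite at $u_0$. Each of them generates a *gradient flow*

$$u'+\partial\phi(u)\ni0\quad\text{a.e. in }(0,T),\qquad u(0)=u_0. \tag{1}$$

By the principle of *Brezis & Ekeland* [4] and *Nayroles* [14], the solution $u=u_\phi$ is the only zero of the nonnegative functional

$$J(v)=\int_0^T\big(\phi(v)+\phi^*(-v')\big)+\frac12|v(T)|^2-\frac12|v(0)|^2+\frac12|v(0)-u_0|^2 \tag{2}$$

on $H^1(0,T;H)$. *Stefanelli* [18] developed a time-discrete version of the principle, used it to bound the error of arbitrary trajectories, and proposed to choose time-steps by equidistributing $J$.

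Such results tell us when a computation is sufficient. We ask here how much computation is *necessary* on a given flow, whatever the method.

An *evaluation* of $\phi$ consists in computing $x=(1+\tau\partial\phi)^{-1}y$ and $\phi(x)$ for freely chosen $y\in H$ and $\tau>0$. It reveals the subgradient $g=(y-x)/\tau\in\partial\phi(x)$. Accordingly, a *sample* is a finite subset $S=\{(x_i,g_i)\}_{i=1}^N$ of the graph of $\partial\phi$. We put $x_0=u_0$ and regard $\phi(u_0)$ as known. The functionals that the sample cannot distinguish from $\phi$ are

$$\mathcal C(S)=\{\psi\in\mathcal C:\ \psi(x_i)=\phi(x_i)\text{ for }i\ge0,\ \ g_i\in\partial\psi(x_i)\text{ for }i\ge1\}.$$

Set

$$\Delta(S)=\sup_{\psi_1,\psi_2\in\mathcal C(S)}|u_{\psi_1}(T)-u_{\psi_2}(T)|,\qquad \operatorname{Opt}(\varepsilon)=\min\{\#S:\Delta(S)\le2\varepsilon\}.$$

Call a deterministic algorithm based on evaluations *reliable* if it returns $u_\psi(T)$ within $\varepsilon$ for every $\psi\in\mathcal C$. If it collects the sample $S$ on $\phi$, it gives the same output on all of $\mathcal C(S)$. Hence every reliable algorithm makes at least $\operatorname{Opt}(\varepsilon)$ evaluations on $\phi$, even one designed for this particular $\phi$.

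Now replace the conjugate in (2) by its discrete counterpart $\phi_S^*(g)=\max_{0\le i\le N}\big((g,x_i)-\phi(x_i)\big)$. On the exact solution $u_\psi$, the functional then falls below zero by the amount

$$\Gamma_S(\psi)=\frac12|u_0|^2-\frac12|u_\psi(T)|^2-\int_0^T\big(\psi(u_\psi)+\phi_S^*(-u_\psi')\big)\ \ge0. \tag{3}$$

Our first result (Theorem 3.1) says that this defect measures what remains unknown.

> **(Converse)** For every $\phi\in\mathcal C$ and every sample $S$,
> $$\sup_{\mathcal C(S)}\Gamma_S\ \le\ \Delta(S)^2\ \le\ 16\sup_{\mathcal C(S)}\Gamma_S. \tag{4}$$

We compare this with the backward Euler method with step bisection, described in Section 4. It returns $u$ within $\varepsilon$, uniformly on $[0,T]$. Let $\operatorname{Cost}(\varepsilon)$ be its total number of evaluations, including all discarded ones, and write

$$B(x,g)=\phi(x)+\phi^*(g)-(g,x),\qquad E=\phi(u_0)-\inf\phi,\qquad L_\varepsilon=\log(2+TE/\varepsilon^2).$$

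The second result (Theorem 5.1) assumes that, for some $\kappa\ge1$,

$$B(x,h)\le\kappa\big(B(z,g)+B(z,h)\big)\qquad\forall\,(x,g),(y,h)\in\partial\phi,\ z\in H. \tag{5}$$

This quasi-triangle inequality holds for the heat, $p$-Laplace, and porous medium equations.

> **(Optimality)** Under (5), for all $\varepsilon>0$ and with $C_\kappa$ depending on $\kappa$ only,
> $$\operatorname{Opt}(\varepsilon)\le\operatorname{Cost}(\varepsilon)\le C_\kappa\big(\operatorname{Opt}(\varepsilon)+L_\varepsilon\big). \tag{6}$$

The third result (Theorem 6.1) holds without (5). The *energy curve* $e(t)=\phi(u(t))$ is convex, and its affine length is

$$\mathcal A=\int_0^Te''(t)^{1/3}\,\mathrm dt, \tag{7}$$

where $e''$ is the almost everywhere second derivative.

> **(Complexity)** For every $\phi\in\mathcal C$, the limit points of $\varepsilon\operatorname{Cost}(\varepsilon)$ as $\varepsilon\to0$ lie between two universal positive multiples of $\mathcal A^{3/2}$. Moreover, some functional with the same energy curve has $1+\operatorname{Opt}(\varepsilon)\ge c\operatorname{Cost}(\varepsilon)/L_\varepsilon$ for all $\varepsilon$, and $\liminf\varepsilon\operatorname{Opt}(\varepsilon)\ge c\,\mathcal A^{3/2}$, with $c>0$ universal.

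The scope of these statements should be kept in mind. We do not treat time-dependent forcing, inexact resolvents, or randomized algorithms. The lower bounds concern guarantees that rest on convexity alone. They do not restrict a method that is entitled to assume, say, that the equation is linear.

## 2. The Brezis-Ekeland principle and the energy curve

We recall some facts from [3, Ch. III]. The solution $u$ is defined for all times and belongs to $H^1(0,T;H)$. At every $t>0$ it has a right derivative $-\xi(t)$, and $\xi(t)\in\partial\phi(u(t))$. The function $\sigma=|\xi|^2$ is nonincreasing and right-continuous, and $e(s)-e(t)=\int_s^t\sigma$. The distributional second derivative of $e$ is therefore the positive measure $\mu$ on $(0,\infty)$ with $\mu((s,t])=\sigma(s)-\sigma(t)$.

The letters $c,C$ denote positive constants, universal unless stated otherwise.

We have $B\ge0$, with equality exactly on $\partial\phi$, and $J(v)=\frac12|v(0)-u_0|^2+\int_0^TB(v,-v')$. Expanding the definition of $B$ gives

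$$\frac{\mathrm d}{\mathrm dt}\frac12|v-u|^2+D_v=B(v,-v'),\qquad D_v:=B(v,\xi)+B(u,-v'). \tag{8}$$

This yields the known estimates [16, 18, 1]

$$\|v-u\|_{C([0,T];H)}^2\le2J(v),\qquad\int_0^TD_v\le J(v). \tag{9}$$

We shall repeatedly use that $B$ also controls speeds.

**Lemma 2.1.** *Let $z\in H^1(0,T;H)$ take values in the domain of $\phi$ and satisfy*

$$\int_r^t|z'|^2\le\phi(z(r))-\phi(z(t))\qquad\text{for }r<t. \tag{10}$$

*Then, for all $h\in H$ and $r<t$,*

$$\int_r^t\big(|z'|^2-|h|^2\big)\le2B(z(r),h). \tag{11}$$

*Proof.* Since $B(z(t),h)\ge0$, the right-hand side of (10) is at most $B(z(r),h)+(h,z(r)-z(t))$. The last term is at most $\frac12\int_r^t(|h|^2+|z'|^2)$. □

In particular, for $0\le s<t\le T$,

$$\beta(s,t):=\int_s^t\big(\sigma(r)-\sigma(t)\big)\,\mathrm dr=\int_{(s,t]}(r-s)\,\mathrm d\mu(r)\le2B(u(s),\xi(t)). \tag{12}$$

Given a partition $P$ of $[0,T]$, let $\rho(t)$ be the distance from $t$ to its nodes. Let $\operatorname{Mid}(P)$ and $\operatorname{Trap}(P)$ be the absolute errors of the composite midpoint and trapezoidal rules for $\int_0^Te$. Two integrations by parts give

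$$\operatorname{Mid}(P)=\frac12\int_{(0,T)}\rho^2\,\mathrm d\mu. \tag{13}$$

These two scalar quantities enclose the discrete minimum of $J$.

**Theorem 2.2.** *Let $V(P)$ be the space of continuous curves that are affine on the intervals of $P$. Then*

$$\tfrac1{12}\operatorname{Mid}(P)\le\inf_{V(P)}J\le\operatorname{Trap}(P).$$

*Proof.* Let $v\in V(P)$ interpolate $u$ at the nodes. Convexity gives $\int\phi(v)\le\int e+\operatorname{Trap}(P)$, and Jensen's inequality gives $\int\phi^*(-v')\le\int\phi^*(-u')$. Since $J(u)=0$, the upper bound follows.

Let now $v\in V(P)$ be arbitrary with $J(v)<\infty$. On an interval $(a,b)$ of $P$ with midpoint $m$, put $h=-v'$ and $j(t)=B(v(t),h)$. This interval contributes to $\operatorname{Mid}(P)$ the amount

$$\int_a^m\!\int_r^m\big(\sigma(t)-|h|^2\big)\,\mathrm dt\,\mathrm dr+\int_m^b(b-t)\big(|h|^2-\sigma(t)\big)\,\mathrm dt.$$

By (11), the first term is at most $2\int_a^mB(u,h)$. For $a<t<r<b$,

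$$0\le B(v(r),\xi(t))=B(v(t),\xi(t))+j(r)-j(t)-(r-t)\big(|h|^2-(\xi(t),h)\big).$$

Take $r=(t+b)/2$ and use $|h|^2-(\xi,h)\ge\frac12(|h|^2-\sigma)$. This bounds the second term by $4\int_m^bB(v,\xi)+8\int_m^bj$. Summing over the intervals and using (9), we get $\operatorname{Mid}(P)\le12J(v)$. □

### 2.1. Earlier work

First-order error estimates for the Euler scheme without smoothness of $\phi$ go back to *Rulla* [17] and, for variable steps and in a posteriori form, to *Nochetto, Savaré & Verdi* [16]. The indicator used below is that of [16]. *Antil, Kaltenbach & Kirk* [1] develop identities such as (8) for a broad class of flows.

The optimality of adaptive time-stepping has been studied more recently. Optimal rates were obtained by *Feischl* [7] and *Feischl, Henríquez & Niederkofler* [9] for linear parabolic equations, and by *Feischl & Niederkofler* [10] for ordinary differential equations with smooth right-hand sides. *Feischl, Gräßle & Niederkofler* [8] prove instance optimality of a space-time Radau method for the heat equation; see [6] for the elliptic theory. These results compare the meshes of a fixed discretization. In (6), the comparison is with all reliable algorithms.

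The quantity $\Delta(S)$ is a local diameter of information in the sense of [19]. Worst-case lower bounds for differential equations over smoothness classes are classical [12]. The use of the smallest certificate as a benchmark follows *Baran, Demaine & Katz* [2], who treat the integration of Lipschitz functions. Hiding a perturbation in directions orthogonal to the sample is an idea of *Nemirovsky & Yudin* [15]. The affine length is familiar from polygonal approximation [13].

## 3. The converse principle

Since the functional (2) associated with $\psi$ vanishes at $u_\psi$, the defect (3) equals $\int_0^T(\psi^*-\phi_S^*)(-u_\psi')$. For $\psi=\phi$ this reads

$$\Gamma_S(\phi)=\int_0^T\gamma,\qquad\gamma(t):=\min_{0\le i\le N}B(x_i,\xi(t)). \tag{14}$$

**Theorem 3.1 (Converse principle).** *Let $S$ be a sample of $\phi\in\mathcal C$ and let $\Lambda=\sup_{\mathcal C(S)}\Gamma_S$. Then*

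$$\Lambda^{1/2}\le\Delta(S)\le\sup_{\psi_1,\psi_2\in\mathcal C(S)}\|u_{\psi_1}-u_{\psi_2}\|_{C([0,T];H)}\le4\Lambda^{1/2}.$$

Both parts of the proof use additional variables. Let $X$ be the span of the $x_i$ and $g_i$, and let $H'$ be $\mathbb R^m$ or $H$. As $X$ is finite-dimensional and $H$ is not, there is a unitary map $H\to H\times H'$ sending each $x\in X$ to $(x,0)$. Through this map, a convex, lower semicontinuous functional $\Phi$ on $H\times H'$ that is bounded below belongs to $\mathcal C(S)$ as soon as

$$\Phi(x_i,0)=\phi(x_i)\ \ (i\ge0),\qquad(g_i,0)\in\partial\Phi(x_i,0)\ \ (i\ge1).$$

### 3.1. The lower bound

All members of $\mathcal C(S)$ play the same role, so it suffices to show that $\Delta(S)^2\ge\int_0^T\gamma$. Take a simple function $\sum_{k=1}^m\gamma_k1_{A_k}\le\gamma$, where $\gamma_k>0$ and the sets $A_k\subset(0,T)$ are disjoint and have measures $\tau_k>0$. Raise the tangent planes met during $A_k$ by $\gamma_k$:

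$$\chi_k(z)=\gamma_k+\sup_{t\in A_k}\big(\phi(u(t))+(\xi(t),z-u(t))\big).$$

Then $\chi_k\le\phi+\gamma_k$, and the definition of $\gamma$ gives $\chi_k(x_i)\le\phi(x_i)$ for all $i$. On $H\times\mathbb R^m$ define

$$\Phi(z,w)=\max\Big\{\phi(z),\ \max_k\big(\chi_k(z)-c_kw_k\big)\Big\},\qquad c_k=(\gamma_k/\tau_k)^{1/2}.$$

We have $\Phi(z,w)\ge\phi(z)$, with equality at the points $(x_i,0)$. Hence $\Phi\in\mathcal C(S)$. Moreover, $\Phi(\cdot,w^*)=\phi$ for the vector $w^*$ with components $w_k^*=(\gamma_k\tau_k)^{1/2}$.

Let $(z,w)$ be the flow of $\Phi$ from $(u_0,0)$. Since $\Phi$ is nonincreasing in $w_k$, each function $w_k(t)$ is nondecreasing. Testing $-(z',w')\in\partial\Phi(z,w)$ at the point $(u,w^*)$ and using $u'=-\xi$, we obtain

$$\frac{\mathrm d}{\mathrm dt}\frac12\big(|z-u|^2+|w-w^*|^2\big)\le\phi(u)+(\xi,z-u)-\Phi(z,w). \tag{15}$$

The right-hand side is never positive. For $t\in A_k$ it is at most $c_kw_k(t)-\gamma_k\le c_kw_k(T)-\gamma_k$. Since $\tau_kc_k=w_k^*$, integration gives

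$$\frac12|w(T)-w^*|^2-\frac12|w^*|^2\le(w^*,w(T))-|w^*|^2.$$

It follows that $|w^*|^2\le2(w^*,w(T))$, and so $2|w(T)|\ge|w^*|$.

The reflected functional $\Phi(z,-w)$ also belongs to $\mathcal C(S)$, and its flow is $(z,-w)$. Therefore $\Delta(S)^2\ge4|w(T)|^2\ge\sum_k\gamma_k\tau_k$. Taking the supremum over simple functions proves the claim.

### 3.2. The upper bound

Let $\psi_1,\psi_2\in\mathcal C(S)$. The functional

$$\Psi(z,w)=\tfrac12\psi_1(z+w)+\tfrac12\psi_2(z-w)$$

on $H\times H$ belongs to $\mathcal C(S)$. Its flow is $z=(u_{\psi_1}+u_{\psi_2})/2$, $w=(u_{\psi_1}-u_{\psi_2})/2$.

For $r,\lambda>0$, let $p(w)=\frac\lambda2\big((|w|-r)^+\big)^2$. Then $\Psi+p\in\mathcal C(S)$ as well. Its flow $(\tilde z,\tilde w)$ solves the equation for $\Psi$ with forcing $(0,-\nabla p(\tilde w))$. Hence, by monotonicity,

$$|w(t)-\tilde w(t)|\le\int_0^T|\nabla p(\tilde w)|.$$

In formula (14) for $\Psi+p$, each Bregman distance is the sum of a nonnegative contribution from $\Psi$ and of $(\nabla p(\tilde w),\tilde w)-p(\tilde w)$. The latter is at least $r|\nabla p(\tilde w)|$. Thus $r\int_0^T|\nabla p(\tilde w)|\le\Lambda$.

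Finally, the decay of the energy gives $p(\tilde w)\le\phi(u_0)-\inf\Psi$, so that $|\tilde w|\le r+O(\lambda^{-1/2})$. Letting $\lambda\to\infty$, we find $|w(t)|\le r+\Lambda/r$ for all $r>0$. Hence $|u_{\psi_1}-u_{\psi_2}|=2|w|\le4\Lambda^{1/2}$, and Theorem 3.1 is proved. □

## 4. Error control and adaptivity

### 4.1. The algorithm

*Dyadic intervals* are those obtained from $(0,T]$ by repeated bisection. For such an interval $I$, we write $\lambda I$ for the open concentric interval of length $\lambda|I|$.

A *sweep with threshold $\delta$* starts from the state $u_0$ and processes $(0,T]$. To process an interval $I$ of length $\tau$ from the current state $x$, compute

$$y=(1+\tau\partial\phi)^{-1}x,\qquad\eta(I)=\tau\big(\phi(x)-\phi(y)\big)-|x-y|^2=\tau B\Big(x,\frac{x-y}\tau\Big). \tag{16}$$

If $\eta(I)\le\delta$, *accept* $I$ and replace $x$ by $y$. Otherwise *reject* $I$, and process its left half and then its right half.

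The energy decreases along accepted steps, so $\eta(I)\le|I|E$ and the sweep terminates. If it accepts $K$ intervals, it rejects $K-1$. Let $U$ be the piecewise affine interpolant of the accepted states. On an accepted interval $I$, the function $B(U,-U')$ is convex and nonnegative, and it goes from $\eta(I)/|I|$ to $0$. Hence

$$2J(U)\le K\delta. \tag{17}$$

This function is also nonincreasing, which means that $U$ satisfies (10).

The *algorithm* runs the sweeps with $\delta=\varepsilon^2/M$ for $M=1,2,4,\dots$. It abandons a sweep that is unfinished after $M$ evaluations, and it returns the first finished one. By (9) and (17), the output satisfies $\|U-u\|_{C([0,T];H)}^2\le2J(U)\le\varepsilon^2$. In particular the algorithm is reliable, and $\operatorname{Opt}\le\operatorname{Cost}$. It uses neither $\phi^*$ nor $E$.

### 4.2. The cost of a sweep

Consider a complete sweep, and let $s=|U'|^2$, taken left-continuous. By the monotonicity of $\partial\phi$, the function $s$ is nonincreasing. The next lemma charges rejected steps to the accepted trajectory.

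**Lemma 4.1.** *If $I=(a,a+\tau]$ is processed, $a>0$, and $a+2\tau\le T$, then*

$$\eta(I)\le\tau^2\big(s(a)-s(a+2\tau)\big).$$

*Proof.* In (16) we have $x=U(a)$. Put $g=(x-y)/\tau$. The last accepted step provides $g_-\in\partial\phi(x)$ with $|g_-|^2=s(a)$. Therefore

$$\eta(I)\le\tau^2\big((g_-,g)-|g|^2\big)\le\tfrac12\tau^2\big(s(a)-|g|^2\big).$$

On the other hand, (11) for $U$ on $(a,a+2\tau)$ with $h=g$ gives $s(a+2\tau)\le|g|^2+\eta(I)/\tau^2$. Eliminating $|g|^2$ proves the lemma. □

Call a dyadic interval $I$ *active* if $|I|E>\delta$ and either $9I\not\subset(0,T)$ or $|I|^2\mu(9I)>\delta$. This notion does not involve the computed trajectory. The parent of an active interval is active. Let $\mathcal N(\delta)$ be one plus the number of active intervals; it is also the number of maximal inactive intervals.

Splitting the sum at $2^j=Y^{1/3}$ shows that

$$\sum_{j\ge0}\min\{2^j,4^{-j}Y\}\le4Y^{1/3}\qquad(Y\ge0). \tag{18}$$

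On each level, the intervals $9I$ overlap at most nine times. Hence, for a dyadic $W$ with $9W\subset(0,T)$,

$$\#\{I\subset W\text{ active}\}\le C\big(|W|^2\mu(9W)/\delta\big)^{1/3}. \tag{19}$$

**Proposition 4.2.** *A sweep with threshold $\delta$ makes at most $C\mathcal N(\delta)$ evaluations.*

*Proof.* Let $\mathcal W$ be the family of maximal inactive intervals $W$ with $|W|E>\delta$. They satisfy $9W\subset(0,T)$ and $|W|^2\mu(9W)\le\delta$. A rejected interval is either active or contained in a member of $\mathcal W$.

Fix $W=(a,a+\ell]\in\mathcal W$ and put $Z_W=\ell^2\big(s(a)-s(a+2\ell)\big)$. By Lemma 4.1, the indicators of the processed subintervals of length $2^{-j}\ell$ sum to at most $2\cdot4^{-j}Z_W$. By (18), at most $C(Z_W/\delta)^{1/3}$ subintervals of $W$ are rejected.

To bound $Z_W$, apply (11) to $U$ with $h=\xi(r)$, and to $u$ with $h=-U'(r)$. Both speeds are nonincreasing, so

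$$\begin{aligned}s(a)&\le\sigma(a-2\ell)+\tfrac2\ell B(U(r),\xi(r))&&\text{for }r\in(a-2\ell,a-\ell),\\ \sigma(a+4\ell)&\le s(a+2\ell)+\tfrac2\ell B(u(r),-U'(r))&&\text{for a.e. }r\in(a+2\ell,a+3\ell).\end{aligned}$$

Averaging in $r$ and adding, we obtain

$$Z_W\le\ell^2\mu(9W)+2\int_{5W}D_U\le\delta+2\int_{5W}D_U. \tag{20}$$

The intervals $5W$ have bounded overlap. Indeed, suppose that $W,W'\in\mathcal W$, that $5W$ meets $5W'$, and that $|W'|\le|W|/8$. The parent $W''$ of $W'$ then satisfies $9W''\subset9W$. So $W''$ is inactive, contrary to the maximality of $W'$. Consequently, the intervals $5W$ containing a given point have at most three different lengths, and there are at most $15$ of them.

By (9), (17), and (20), $\sum_WZ_W/\delta\le\mathcal N+15K$. Hölder's inequality now bounds the number of rejections:

$$K-1\le\mathcal N+C\mathcal N^{2/3}(\mathcal N+15K)^{1/3}.$$

The right-hand side is sublinear in $K$, and Young's inequality gives $K\le C\mathcal N$. □

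### 4.3. Comparison with a partition

Fix a partition $P$ and $\Theta\ge9$. Call a dyadic interval $I$ *regular* if

$$9I\subset(0,T)\quad\text{and}\quad\mu(9I)\le\mu\big(\{t\in\Theta I\cap(0,T):\rho(t)\ge|I|\}\big). \tag{21}$$

In particular, $I$ is regular whenever $11I$ contains no node of $P$. Let $b(M)$ be one plus the number of nonregular intervals with $|I|E>\varepsilon^2/M$. Such intervals occupy at most $C(L_\varepsilon+\log M)$ levels.

**Lemma 4.3.** *Assume $\operatorname{Mid}(P)\le A\varepsilon^2$. There is $C_*$, depending only on $A$ and $\Theta$, such that $\operatorname{Cost}(\varepsilon)\le2M$ for every power of two $M$ with $M\ge C_*b(M)$.*

*Proof.* Put $\delta=\varepsilon^2/M$ and $b=b(M)$. Consider the intervals $W$ that are maximal among the active regular ones. The root is not regular, so each $W$ has a parent, which is active and nonregular. Hence there are at most $2b$ of them. By (21) and (13),

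$$\sum_W|W|^2\mu(9W)\le\int_{(0,T)}\ \sum_{I:\ t\in\Theta I,\ |I|\le\rho(t)}|I|^2\ \mathrm d\mu(t)\le\tfrac83(\Theta+1)A\varepsilon^2.$$

Then (19) and Hölder's inequality give $\mathcal N(\delta)\le b+Cb^{2/3}(\Theta AM)^{1/3}$. If $C_*$ is large, Proposition 4.2 shows that the sweep finishes within $M$ evaluations. All earlier sweeps together make fewer than $M$. □

## 5. Instance optimality

Condition (5) holds with $\kappa=2$ for closed nonnegative quadratic forms, since then $B(z,g)=\phi(z-x)$ for $g\in\partial\phi(x)$.

For $1<p<\infty$ and bounded $\Omega$, consider $\phi(x)=\frac1p\int_\Omega|\nabla x|^p$ on $L^2(\Omega)$, with domain $W_0^{1,p}\cap L^2$. For $z$ in the domain, $B(z,g)$ is equivalent to $\|F(\nabla z)-F(\nabla x)\|_{L^2}^2$, where $F(a)=|a|^{(p-2)/2}a$; see, e.g., [5]. So (5) holds with $\kappa=\kappa(p)$. The same argument applies to $\frac1p\int_\Omega|x|^p$ on $H^{-1}(\Omega)$, which gives the porous medium and fast diffusion equations.

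**Theorem 5.1 (Optimality).** *Let $\phi\in\mathcal C$ satisfy (5). Then $\operatorname{Cost}(\varepsilon)\le C_\kappa(\operatorname{Opt}(\varepsilon)+L_\varepsilon)$ for all $\varepsilon>0$.*

*Proof. Step 1: $\mu$ does not concentrate.* With $R=2\cdot4^\kappa$, we claim that

$$\mu((t,t+h])\le\mu((t-Rh,t])\qquad\text{if }0<Rh<t\le T-h. \tag{22}$$

For $0<s<t$, Young's inequality gives

$$B(u(t),\xi(s))=\int_s^t\big((\xi(s),\xi(r))-\sigma(r)\big)\,\mathrm dr\le\frac12\int_s^t\big(\sigma(s)-\sigma(r)\big)\,\mathrm dr.$$

Condition (5) with $z=y$ yields $B(u(s),\xi(t))\le\kappa B(u(t),\xi(s))$. Fix $t$ and put $F(h)=\mu((t-h,t])$ and $G(h)=\int_0^hF=\beta(t-h,t)$. Together with (12), these inequalities read $G\le\kappa(hG'-G)$. Hence $G(h)/h^{1+1/\kappa}$ is nondecreasing on $(0,t)$, and for $Rh<t$,

$$hF(h)\le G(2h)\le(2/R)^{1+1/\kappa}G(Rh)\le2(2/R)^{1/\kappa}hF(Rh)=\tfrac12hF(Rh).$$

Thus $F(h)\le F(Rh)-F(h)$. Replacing $t$ by $t+h$ proves (22).

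*Step 2: a sample yields a partition.* Take $S$ with $\#S=N=\operatorname{Opt}(\varepsilon)$ and $\Delta(S)\le2\varepsilon$. Theorem 3.1 gives $\int_0^T\gamma\le4\varepsilon^2$. For $0\le i\le N$, choose $t_i\in(0,T)$ with

$$B(x_i,\xi(t_i))\le\inf_{0<t<T}B(x_i,\xi(t))+\varepsilon^2/T.$$

These times define a partition $P$ with at most $N+2$ intervals.

Fix $t\in(0,T)$ that is not a node, let $i$ attain the minimum in $\gamma(t)$, and put $h(t)=\rho(t)/(2R)$. By (12), and by (5) with $z=x_i$,

$$\beta(t\wedge t_i,t\vee t_i)\le2\kappa\big(2\gamma(t)+\varepsilon^2/T\big).$$

The left-hand side is at least $\beta(t,t+h(t))$. This is clear if $t_i>t$. If $t_i<t$, it follows from (22):

$$\beta(t_i,t)\ge\tfrac12\rho(t)\,\mu\big((t-\tfrac12\rho(t),t]\big)\ge h(t)\,\mu\big((t,t+h(t)]\big)\ge\beta(t,t+h(t)).$$

If $0<r-t\le\rho(r)/(4R)$, then $\rho(t)\ge\rho(r)/2$, and so $r\le t+h(t)$. Fubini's theorem therefore gives

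$$\frac1{32R^2}\int_{(0,T)}\rho^2\,\mathrm d\mu\le\int_0^T\beta(t,t+h(t))\,\mathrm dt\le18\kappa\varepsilon^2.$$

In other words, $\operatorname{Mid}(P)\le C_\kappa\varepsilon^2$.

*Step 3: few intervals are nonregular.* Put $\Theta=40R$. Let $I$ have length $\tau$ and center $m$. Assume that $\Theta I\subset(0,T)$ and that any two nodes in $\Theta I$ are less than $\tau$ apart. We claim that $I$ is regular.

We may suppose that $11I$ contains a node. Then all nodes in $\Theta I$ lie in $13I$. By (22),

$$\mu(9I)\le\mu((m-8\tau,m+8\tau])\le\mu\big((m-8\tau-16R\tau,\ m-8\tau]\big).$$

The last interval lies in $\Theta I$, and $\rho\ge\tau$ on it. This proves the claim.

On each level, at most $C_\kappa$ intervals have $\Theta I\not\subset(0,T)$. For any other nonregular $I$, the set $\Theta I$ contains two nodes at distance at least $\tau$. Let $k(t)$ be the length of the interval of $P$ containing $t$. Between these two nodes $k\le\Theta\tau$, so that $1\le\tau^{-1}\int_{\Theta I}1_{\{k\le\Theta\tau\}}$. Summing over all dyadic lengths $\tau$, we see that the number of such $I$ is at most

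$$(\Theta+1)\int_0^T\sum_{\tau\ge k(t)/\Theta}\frac1\tau\ \mathrm dt\le2\Theta(\Theta+1)\int_0^T\frac{\mathrm dt}{k(t)}\le C_\kappa(N+2).$$

Hence $b(M)\le C_\kappa(N+L_\varepsilon+\log M)$. The condition of Lemma 4.3 is then met by some power of two $M\le C_\kappa'(N+L_\varepsilon)$. □

### 5.1. The uniformly convex case

Obstacle problems need not satisfy (5). For uniformly convex energies, the order of the Euler method is nevertheless optimal on every nonstationary flow.

**Proposition 5.2.** *Let $\phi\in\mathcal C$, let $\phi-\frac\lambda2|\cdot|^2$ be convex for some $\lambda>0$, and assume that $u_0$ does not minimize $\phi$. Then $\liminf_{\varepsilon\to0}\varepsilon\operatorname{Opt}(\varepsilon)>0$.*

*Proof.* Choose $0<a<b<T$ with $\sigma(b)>0$. For $a\le s<t\le b$,

$$\sigma(b)(t-s)\le e(s)-e(t)\le\sigma(a)^{1/2}|u(t)-u(s)|.$$

So, with constants depending on the flow, $u$ spends at most time $Cr$ of $[a,b]$ in any ball of radius $r$. Given a sample of size $N$, take $r=c/(N+1)$. Then $\min_i|u(t)-x_i|\ge r$ on half of $[a,b]$, and there $\gamma\ge\lambda r^2/2$. Theorem 3.1 gives $\Delta(S)\ge c/(N+1)$. □

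Together with Theorem 6.1, this gives $\operatorname{Cost}(\varepsilon)=O(\operatorname{Opt}(\varepsilon))$ as $\varepsilon\to0$, now with a constant depending on the flow.

## 6. General functionals

Every energy curve is also that of a functional of one variable. Put $\omega=\sigma^{1/2}$ and $x(t)=\int_0^t\omega$. Define $\varphi(x(t))=e(t)$ for $0\le t\le T$, and $\varphi=\infty$ outside $[0,x(T)]$. This function is well defined and continuous on $[0,x(T)]$. For $t>0$,

$$d(r,t):=\varphi(x(r))-\varphi(x(t))+\omega(t)\big(x(r)-x(t)\big)=\int_t^r\omega(q)\big(\omega(t)-\omega(q)\big)\,\mathrm dq\ge0. \tag{23}$$

Hence $\varphi$ is convex and $-\omega(t)\in\partial\varphi(x(t))$. Given a unit vector $\zeta$, the *model functional* $\phi^\flat(z)=\varphi((z-u_0,\zeta))$ belongs to $\mathcal C$. Its flow is $u_0+x(t)\zeta$ and its energy curve is $e$.

We compare $\operatorname{Cost}(\varepsilon)$ with three numbers:

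- $n_e(\varepsilon)$, the least number of intervals in a partition with $\operatorname{Mid}(P)\le\varepsilon^2$;
- $n_J(\varepsilon)$, the least number of intervals in a partition carrying some $v\in V(P)$ with $2J(v)\le\varepsilon^2$;
- $\operatorname{Opt}^\flat(\varepsilon)$, the value of $\operatorname{Opt}(\varepsilon)$ for $\phi^\flat$.

**Theorem 6.1 (Complexity).** *For every $\phi\in\mathcal C$ and $\varepsilon>0$,*

$$\operatorname{Cost}(\varepsilon)\le CL_\varepsilon\min\{n_e(\varepsilon),\ n_J(\varepsilon),\ 1+\operatorname{Opt}^\flat(\varepsilon)\}. \tag{24}$$

*Moreover, $\mathcal A<\infty$, and each of the functions $Q=\operatorname{Cost},\,n_e,\,n_J,\,\operatorname{Opt}^\flat$ satisfies*

$$c\,\mathcal A^{3/2}\le\liminf_{\varepsilon\to0}\varepsilon Q(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon Q(\varepsilon)\le C\mathcal A^{3/2}. \tag{25}$$

We first show that samples of the model yield partitions, without assuming (5).

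**Lemma 6.2.** *We have $n_e(4\varepsilon)\le3\big(1+\operatorname{Opt}^\flat(\varepsilon)\big)$.*

*Proof.* Take a sample of $\phi^\flat$ of size $N$ with $\Delta(S)\le2\varepsilon$. There are times $t_i\in[0,T]$ with $(x_i-u_0,\zeta)=x(t_i)$ and $t_0=0$. Then $\gamma(t)=\min_id(t_i,t)$, and $\int_0^T\gamma\le4\varepsilon^2$ by Theorem 3.1.

The times $t_i$ cut $[0,T]$ into at most $N+1$ intervals. It suffices to split each such interval $(a,b)$ into at most three pieces whose midpoint errors sum to at most $4\int_a^b\gamma$.

By (23), $\gamma\ge\min\{d(a,\cdot),d(b,\cdot)\}$ on $(a,b)$. The first of these functions is nondecreasing and the second is nonincreasing. So there is $a'\in[a,b]$ with $\gamma\ge d(a,\cdot)$ on $(a,a')$ and $\gamma\ge d(b,\cdot)$ on $(a',b)$. By (12),

$$\int_a^{a'}\gamma\ge\frac12\int_{(a,a')}(r-a)(a'-r)\,\mathrm d\mu(r),$$

and this dominates the midpoint error on $(a,a')$.

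For $(a',b)$, shift time so that $a'=0$. Write $\omega(t)=\nu((t,b])$ on $(0,b)$, with $\nu$ a positive measure on $(0,b]$. The measure $\mathrm d\pi=q\,\mathrm d\nu(q)$ has finite mass $|\pi|=\int_0^b\omega$, which we may assume positive. With $\vartheta(q,q')=1-(q\wedge q')/(q\vee q')$,

$$Y:=\int_0^bd(b,t)\,\mathrm dt=\frac12\Big(\int_0^b\omega\Big)^2-\int_0^br\,\omega(r)^2\,\mathrm dr=\frac12\iint\vartheta\,\mathrm d\pi\,\mathrm d\pi.$$

Since $\sigma=\omega^2$, the measure $\mu$ agrees on $(0,b)$ with the image of $\nu\otimes\nu$ under $(q,q')\mapsto q\wedge q'$. For $m\in(0,b]$, let $\rho_m$ be the distance to $\{0,m,b\}$. Then $\rho_m(q)^2\le q\min\{q,|q-m|\}\le2q^2\vartheta(q,m)$, whence

$$\int_{(0,b)}\rho_m^2\,\mathrm d\mu\le4|\pi|\int\vartheta(q,m)\,\mathrm d\pi(q).$$

The average of the right-hand side over $m$, with respect to $\pi/|\pi|$, is $8Y$. So for some $m$, the midpoint errors on $(0,m)$ and $(m,b)$ sum to at most $4Y$. □

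*Proof of Theorem 6.1.* Theorem 2.2 gives

$$n_e(4\varepsilon)\le n_J(\varepsilon)\le\operatorname{Cost}(\varepsilon). \tag{26}$$

In view of (26) and Lemma 6.2, estimate (24) follows once we show that $\operatorname{Cost}(\varepsilon)\le CnL_\varepsilon$ for $n=n_e(4\varepsilon)$. Take a partition realizing $n$, and let $\Theta=9$. Each level contains at most $11(n+1)$ nonregular intervals, so $b(M)\le Cn(L_\varepsilon+\log M)$. A uniform partition with $k$ intervals has midpoint error at most $TE/k$, and hence $\log n\le L_\varepsilon$. The condition of Lemma 4.3 is therefore met by some $M\le CnL_\varepsilon$. This proves (24).

We turn to the upper bound in (25). For $\ell>0$, let $\mathcal W_\ell$ be the family of maximal dyadic intervals with $|W|\le\ell$ and $11W\subset(0,T)$. They partition $(0,T)$. Define $F_\ell=\mu(9W)/|W|$ on each $W$. At most $2T/\ell+C\log(2+TE/\delta)$ active intervals are contained in no member of $\mathcal W_\ell$. By (19),

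$$\limsup_{\delta\to0}\delta^{1/3}\mathcal N(\delta)\le C\int_0^TF_\ell^{1/3}.$$

For $t\in9W$, the length $|W|$ is comparable to $\min\{\ell,t,T-t\}$. So the intervals $9W$ have bounded overlap. Since $t$ varies by a factor of at most $10$ on each of them,

$$\int_0^TtF_\ell(t)\,\mathrm dt\le C\int_{(0,T)}t\,\mathrm d\mu\le CE.$$

By Hölder's inequality, $\int_GF_\ell^{1/3}\le CE^{1/3}\big(\int_Gt^{-1/2}\big)^{2/3}$ for all measurable $G$. Thus the functions $F_\ell^{1/3}$ are uniformly integrable. As $\ell\to0$ we have $F_\ell\to9e''$ almost everywhere. Vitali's theorem yields $\mathcal A<\infty$ and $\limsup_{\delta\to0}\delta^{1/3}\mathcal N(\delta)\le C\mathcal A$.

Fix $\mathcal A'>\mathcal A$. For small $\varepsilon$ and all $M\ge1$, the sweep with $\delta=\varepsilon^2/M$ makes at most $C\mathcal A'M^{1/3}\varepsilon^{-2/3}$ evaluations. This is at most $M$ once $M\ge(C\mathcal A')^{3/2}/\varepsilon$. The upper bound for $\operatorname{Cost}$ follows. It passes to $n_e$ and $n_J$ by (26), and to $\operatorname{Opt}^\flat$ by running the algorithm on $\phi^\flat$.

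For the lower bound we use Zador's theorem [11, Thm. 6.2]. It states that if $\mu_0$ is a finite, compactly supported measure on $\mathbb R$ whose absolutely continuous part has density $f$, then

$$\lim_{k\to\infty}k^2\inf_{\#Z\le k}\int\operatorname{dist}(t,Z)^2\,\mathrm d\mu_0(t)=\frac1{12}\Big(\int f^{1/3}\Big)^3.$$

We may assume $\mathcal A>0$. Then $\mu$ has infinite support in $(0,T)$, and $n_e(\varepsilon)\to\infty$. Apply the theorem to the restriction of $\mu$ to $(a,T)$ and let $a\to0$. By (13), $\liminf\varepsilon n_e(\varepsilon)\ge(\mathcal A^3/24)^{1/2}$. The other three lower bounds follow from (26) and Lemma 6.2. □

### 6.1. The logarithmic factor

No reliable algorithm can avoid the factor $L_\varepsilon$ in the comparison with $n_e$.

**Proposition 6.3.** *For every integer $n\ge1$ there are $\phi\in\mathcal C$, $T$, and $\varepsilon$, with $L_\varepsilon$ arbitrarily large, such that $n_e(\varepsilon)\le n$ and $\operatorname{Opt}(\varepsilon)\ge nL_\varepsilon/80$.*

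*Proof.* Let $m\ge\max\{16,\log n\}$. Define $h$ by $1+1/h=\exp m$, and put $\alpha=h^2/n$. Let $\varphi$ be infinite outside $[0,n]$ and of class $C^1$ on $[0,n]$, with $\varphi'(0)=-2$ and

$$\varphi''(k+y)=\alpha(y+h)^{-3}\qquad(0<y<1,\ k=0,\dots,n-1).$$

Set $\phi(z)=\varphi((z-u_0,\zeta))$. The flow crosses $[0,n]$ with speed between $1$ and $2$. Let $T$ be the crossing time.

Place the nodes at the times when the integers are reached. Since $\mathrm d\mu=2|\varphi'|\varphi''\,\mathrm dx$ and $\rho\le y$,

$$\operatorname{Mid}(P)\le2n\alpha\int_0^1\frac{y^2\,\mathrm dy}{(y+h)^3}\le2n\alpha m=:\varepsilon^2.$$

Thus $n_e(\varepsilon)\le n$. From $n^2/2\le TE\le2n^2$ we get $L_\varepsilon\le5m$, and $L_\varepsilon\to\infty$ as $m\to\infty$.

Let $S$ be a sample of size $N$ with $\Delta(S)\le2\varepsilon$. The coordinates of its points and the integers cut $[0,n]$ into $K\le N+n$ gaps. For a gap $[k+y_0,k+y_1]$, put $q=(y_1+h)/(y_0+h)$, and let $\theta$ be the maximal height of the chord above $\varphi$. On the gap, $\varphi$ differs from $\alpha/(2(y+h))$ by an affine function. Evaluating at the midpoint gives

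$$\theta\,(y_1-y_0)\ge\frac\alpha4\,\frac{(q-1)^3}{q(q+1)}\ge\frac\alpha4(q-4).$$

Lower each chord line by its $\theta/2$, and take the maximum of $\varphi$ and all these lines. This defines a functional $\psi\in\mathcal C(S)$. In each gap, $\psi$ follows the lowered chord on a segment of at least half the length of the gap. By Jensen's inequality, the flow of $\psi$ crosses this segment at least as fast as that of $\phi$. So it crosses all the segments by time $T$.

The flow of $\psi$ has speed at most $2$, and on each segment its function $\gamma$ is at least $\theta/2$. Theorem 3.1 gives

$$8n\alpha m=4\varepsilon^2\ge\Gamma_S(\psi)\ge\frac18\sum\theta\,(y_1-y_0)\ge\frac\alpha{32}\sum(q-4).$$

The product of the ratios $q$ is $\exp(mn)$. By the inequality of arithmetic and geometric means, $r=mn/K$ satisfies $\exp r-4\le256r$. This forces $r<8$. Hence $N\ge mn/8-n\ge mn/16\ge nL_\varepsilon/80$. □
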